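# Spectral tails of tree-like networks and the range of degree correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately degree correlations of finite range determine the tail of the adjacency spectrum. We consider locally tree-like networks with a degree exponent $\gamma>2$ whose integrated density of eigenvalues has a power-law tail with a definite amplitude. Suppose that the complete statistics of neighborhoods of radius $r\ge2$ are known. For integer $\gamma$, these statistics always fix the amplitude if and only if $\gamma\le 2r+1$. For noninteger $\gamma$ no finite radius suffices, and the worst-case uncertainty of the amplitude is of exact order $r^{-(4\gamma-2)}$. The lower bound comes from a pair of layered networks, which can be given any power-law degree distribution. The upper bound comes from a hierarchy of effective medium approximations.

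## I. Introduction

The eigenvalues of the adjacency matrix are widely used to characterize complex networks. In scale-free networks, with a degree distribution $P(k)\sim k^{-\gamma}$, their density has a power-law tail [1]. In several random models the largest eigenvalues are close to the square roots of the largest degrees [2].

Dorogovtsev, Goltsev, Mendes and Samukhin [3] studied this tail for locally tree-like graphs. With an effective medium (EM) approximation they obtained

$$\rho(\lambda)\cong 2\mathcal A\,|\lambda|\,P(\lambda^2)\tag{1}$$

with the amplitude $\mathcal A=1$. The eigenvalue exponent is then $\delta=2\gamma-1$. They extended the approximation to correlations between nearest neighbors and arrived at the same tail. They also suggested that the results carry over to real tree-like networks with short-range correlations.

The natural way to improve such a theory is to supply correlations of longer range. The limiting spectrum is determined by the statistics of neighborhoods of all radii together [4]. Hierarchies of ensembles reproducing more and more local structure have been introduced [5]. Rogers *et al.* [6] derived equations for the spectra of ensembles with constrained generalized degrees; see also Refs. [7,8]. We know of no result which says how well the tail can be predicted at a given level of such a hierarchy.

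Related questions have been studied for bounded spectra. The first $r$ moments fix such a spectrum to within order $1/r$ in the Wasserstein distance [9]. On a tree, the resolvent at imaginary $\lambda$ forgets its boundary condition over a distance of order at most $1+\sqrt{k_{\max}}/|\lambda|$ [10]. Both facts suggest that radius $r$ resolves eigenvalues down to $\sqrt k/r$ around vertices of degree $k$. The amplitude behaves like a moment of order $2\gamma-2$, so one might expect an uncertainty of about $r^{-(2\gamma-2)}$.

In this paper we find the true order, for tree-like networks with $\gamma>2$ for which the integrated form of Eq. (1) holds with some $\mathcal A$. For noninteger $\gamma$ we construct two networks which agree up to radius $r$ but whose amplitudes differ by at least a constant times $r^{-2\delta}$. Thus no theory using correlations of finite range gives the amplitude exactly for all these networks. We also prove that the difference never exceeds a constant times $r^{-2\delta}$. For integer $\gamma$ we determine exactly which radii $r\ge2$ suffice.

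## II. General approach

Let $\hat A=(a_{uv})$ be the adjacency matrix of a simple graph with $N$ vertices and degrees $k_v$. We write $\langle f\rangle=N^{-1}\sum_vf_v$, and $\langle f;H\rangle$ when the sum is restricted by a condition $H$.

A *tree-like network* is a sequence of graphs, with $N\to\infty$, having the following property. For each $r$, the distribution of the ball of radius $r$ around a uniformly chosen vertex converges to a probability distribution $\mathcal P_r$ on finite rooted trees. Thus $\mathcal P_1$ is the degree distribution $P(k)$, and $\mathcal P_2$ already contains the pair correlations used in Ref. [3]. We assume throughout that

$$\bar P(t)\equiv\sum_{k>t}P(k)\sim c_0t^{-\alpha},\qquad \alpha=\gamma-1>1,\quad c_0>0 .\tag{2}$$

Put $n=\lfloor\alpha\rfloor$, and note that $2\delta=4\alpha+2$. The letters $c,C$ denote positive constants which depend only on $\gamma$ and may change from line to line.

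*Removal of hubs.* For a Hermitian matrix $X$, let $\mathcal N_X(x)$ be the fraction of eigenvalues of modulus greater than $x$. Weyl's inequality states that

$$\mathcal N_{X+Y}(x+x')\le \mathcal N_X(x)+\mathcal N_Y(x').\tag{3}$$

The edges touching vertices of degree above $K$ form a matrix whose rank is at most twice the number of these vertices. After these edges are removed, the spectral moments converge as $N\to\infty$. The limiting spectrum lies in $|\lambda|\le2\sqrt K$, as for any tree with degrees at most $K$. Letting $K\to\infty$, we see that the eigenvalue distribution of the network converges to a symmetric measure $\mu$, and that

$$\mu(\lambda^2>4K)\le2\bar P(K).\tag{4}$$

Removing the edges at vertices of degree above $K_N$, where $K_N\to\infty$, changes neither $\mathcal P_r$ nor $\mu$. Letting $K_N$ grow slowly enough, we may and shall assume that for some fixed $t_0$ all the graphs satisfy

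$$\langle1;k>t\rangle\le2c_0t^{-\alpha}\qquad(t\ge t_0).\tag{5}$$

*The amplitude.* The measure $\mu$ may have atoms, so we use Eq. (1) in integrated form. We say that $\mu$, or the network, has amplitude $\mathcal A$ if

$$\mathcal A=\lim_{t\to\infty}\frac{\mu(\lambda^2>t)}{2\bar P(t)} .\tag{6}$$

By Eq. (4), $0\le\mathcal A\le4^\alpha$.

Let $\Delta_r$ be the supremum of $|\mathcal A-\mathcal A'|$ over all pairs of tree-like networks which have degree distribution $P$, possess amplitudes, and have the same $\mathcal P_r$. Any prediction of the amplitude from $\mathcal P_r$ has a worst-case error of at least $\Delta_r/2$. Our main result is the following.

**Theorem 1.** *Let $P$ be any degree distribution satisfying Eq. (2), and let $r\ge2$.*

*(a) If $\gamma$ is not an integer, then*

$$c\,r^{-(4\gamma-2)}\le\Delta_r\le C\,r^{-(4\gamma-2)} .\tag{7}$$

*(b) If $\gamma$ is an integer, then $\Delta_r=0$ if and only if $\gamma\le2r+1$.*

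The upper bounds are proved in Secs. IV and V, and the lower bounds in Sec. VI.

## III. Effective medium approximation

Consider first a finite graph. For $j\ge1$, the *type of level $j$* of a vertex is the rooted tree of nonbacktracking walks of length at most $j$ from it, taken up to isomorphism. It coincides with the ball of radius $j$ when this ball is a tree.

Let $V_j$ be the space of functions of the type. Let $E_j$ be the average over vertices of the same type, which is the orthogonal projection onto $V_j$. Then

$$k\in V_1,\qquad V_j\subset V_{j+1},\qquad \hat AV_j\subset V_{j+1}.\tag{8}$$

We also allow $j=\infty$, with $V_\infty$ the space of all functions and $E_\infty$ the identity.

The EM equation of level $j$ is

$$y=\frac1{1+sE_j\hat Ay},\qquad y\in V_j .\tag{9}$$

Here $s=-1/\lambda^2$, and $y/\lambda$ approximates the diagonal of the resolvent. We use only $s>0$. For $j=1$, the function $T(k,\lambda)=\lambda^{-1}\sum_{k'}P(k'|k)y(k')$ obeys the EM equation for correlated graphs of Ref. [3], with $k'$ in place of $k'-1$. We use this large-degree form at all levels.

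We need two known facts about such equations.

1. Equation (9) has a positive solution $y_j$ with $\langle y_j\rangle=\int(1+s\lambda^2)^{-1}d\mu_j$, where $\mu_j$ is a symmetric probability measure on $|\lambda|\le2\sqrt{k_{\max}}$ [11].
2. Replace each edge of the graph by an independent $M\times M$ block of independent centered Gaussian entries of variance $1/M$, keeping the matrix Hermitian. As $M\to\infty$, its eigenvalue distribution tends to $\mu_\infty$ [12].

The second fact shows that Eq. (3) and the rank bound apply to $\mu_\infty$ when the edges are divided into classes. Expanding Eq. (9) in powers of $s$ gives

$$\int\lambda^{2q}d\mu_\infty=\frac1N\sum_T\hom(T,G).\tag{10}$$

The sum runs over rooted plane trees with $q$ edges, and $\hom(T,G)$ counts the maps from $T$ to the graph which preserve adjacency.

*Variational form.* Put $y=e^{\ell}$ and $\phi(u)=e^u-1-u$, and define

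$$S(\ell)=\langle\phi(\ell)\rangle+\frac s2\langle y\,\hat Ay\rangle .\tag{11}$$

Functionals of this kind are familiar from matrix scaling; for their relation to determinants see Ref. [13]. Define the residual $R=y(1+s\hat Ay)-1$ and the edge variables $x_{uv}=sa_{uv}y_uy_v$. For every $\theta$ we have the identity

$$S(\ell+\theta)=S(\ell)+\langle R\theta\rangle+\langle y\,\phi(\theta)\rangle+\frac1{2N}\sum_{u,v}x_{uv}\,\phi(\theta_u+\theta_v).\tag{12}$$

The function $S$ is strictly convex and tends to infinity with $|\ell|$. Its minimizer on $V_j$ is characterized by $E_jR=0$, which is Eq. (9). So the minimizer is $\ell_j=\ln y_j$, and

$$-\ln\Lambda\le\ell_j\le0,\qquad \Lambda_v\equiv1+sk_v .\tag{13}$$

Let $B_j(s)=S(\ell_j)$. Differentiation at the minimum gives

$$sB_j'(s)=\tfrac12\langle1-y_j\rangle,\qquad B_j(s)=\tfrac12\int\ln(1+s\lambda^2)\,d\mu_j .\tag{14}$$

Since the spaces $V_j$ increase, $B_1\ge B_2\ge\dots\ge B_\infty$.

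*Infinite networks.* As $N\to\infty$, the measure $\mu_\infty$ converges by Eq. (10) and the removal of hubs.

Now let $j$ be finite and let $\ell\in V_j$ obey Eq. (13). The contribution of a vertex to $S$ depends only on its type of level $j+1$ and is at most $2sk_v$. By Eq. (5), $S$ converges uniformly over such functions of the type. Hence $B_j(s)$ converges to a limit which *depends only on $\mathcal P_{j+1}$*.

The second moments of all the measures equal the mean degree and stay bounded. Therefore $\mu_j$ converges too, and the second formula in Eq. (14) holds in the limit, also for $j=\infty$. We keep the same notation for the limits.

**Theorem 2.** *Let $\gamma>2$ be noninteger and $j\ge\lfloor\gamma\rfloor$. Suppose that a tree-like network satisfying Eq. (2) has amplitude $\mathcal A$, and that its approximation $\mu_j$ has amplitude $\mathcal A_j$. Then*

$$0\le(-1)^{\lfloor\gamma\rfloor}(\mathcal A-\mathcal A_j)\le C\,j^{-(4\gamma-2)} .$$

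## IV. Tail behavior

*The measures $\mu$ and $\mu_\infty$ have the same amplitude.* We show that if one of them has an amplitude, then so does the other, with the same value.

Fix $0<\varepsilon<1$ and let $t\to\infty$. Divide the edges into three classes according to the larger degree of their ends: at most $\varepsilon t$, between $\varepsilon t$ and $t/\varepsilon$, and above $t/\varepsilon$. For both measures, the first class has its limiting spectrum in $|\lambda|\le2\sqrt{\varepsilon t}$. The third class has relative rank at most $2\bar P(t/\varepsilon)$.

The middle class has $O(t^{1-\alpha})$ edges per vertex and degrees $O(t)$. On a tree, the closed walks of length $2q$ with $q$ distinct edges correspond bijectively to the injective maps in Eq. (10). All other walks and maps cover at most $q-1$ edges. So the moments of order $2q$ of the two measures of this class differ by $O(t^{1-\alpha}t^{q-2})$.

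Pass to the variable $x=\lambda/\sqrt t$ and multiply these two measures by $t^\alpha x^2$. They now have bounded mass and a common bounded support, and each of their moments differs by $O(1/t)$. By the Weierstrass theorem, their integrals of any continuous function differ by $o(1)$. Restoring the other two classes with Eq. (3), we obtain

$$\mu\big(|\lambda|>(1+5\sqrt\varepsilon)\sqrt t\big)\le\mu_\infty\big(|\lambda|>\sqrt t\big)+4\bar P(t/\varepsilon)+o(t^{-\alpha}).$$

The same inequality holds with the measures exchanged. Letting $\varepsilon\to0$ proves the claim.

*Noninteger exponents.* Here the amplitude is the coefficient of a singular term at $s=0$. This is a standard Abelian argument [14]. For a measure $\sigma$ with amplitude $\mathcal A$, write

$$\int\ln(1+s\lambda^2)\,d\sigma=\int_0^\infty\frac{s\,\sigma(\lambda^2>t)}{1+st}\,dt$$

and insert

$$\frac1{1+st}=\sum_{i<n}(-st)^i+\frac{(-st)^n}{1+st}.$$

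The sum gives a polynomial $p(s)$ of degree at most $n$. In the remainder we substitute $u=st$ and use dominated convergence. Since $\int_0^\infty u^{n-\alpha}(1+u)^{-1}du=(-1)^n\pi/\sin\pi\alpha$, we get

$$\tfrac12\int\ln(1+s\lambda^2)\,d\sigma=p(s)+\frac{\pi c_0\mathcal A}{\sin\pi\alpha}\,s^\alpha+o(s^\alpha),\qquad s\to0 .\tag{15}$$

*Integer exponents.* Let $\alpha\le2r$ be an integer. Remove the edges at vertices of degree above $K$. By the rank bound, the moment of order $2\alpha$ of the resulting measure $\mu_\infty^K$ is

$$\int_0^{4K}\alpha t^{\alpha-1}\mu_\infty(\lambda^2>t)\,dt+O(1)=\big(2\alpha c_0\mathcal A+o(1)\big)\ln K .\tag{16}$$

By Eq. (10), this moment counts maps of trees with $\alpha$ edges in which every vertex goes to a vertex of degree at most $K$.

Drop this restriction for the leaves of the tree. In each added map, some leaf goes to a vertex of degree above $K$. There are $O(NK^{1-\alpha})$ choices for the image of its edge, and at most $K$ choices for each of the other $\alpha-1$ edges. The count per vertex therefore changes by $O(1)$.

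A tree with at most $2r$ edges has depth at most $r$ when rooted at its center, and its nonleaf vertices have depth at most $r-1$. So the modified count is determined by $\mathcal P_r$. By Eq. (16), so is $\mathcal A$. This proves that $\Delta_r=0$ for integer $\gamma\le2r+1$.

## V. Accuracy of the effective medium approximation

Consider a finite graph satisfying Eq. (5), and put $\Gamma_j=B_j-B_\infty$. Let $s$ be so small that $st_0\le1$ and $(st_0)^{n+1}\le c_0s^\alpha$. We shall prove, uniformly in $N$, that

$$0\le\Gamma_j\le Cc_0\,s^\alpha j^{-2\delta}\qquad(j\ge n+1).\tag{17}$$

The residuals of successive levels are mutually orthogonal. We exploit this as Nemirovsky and Yudin did in their analysis of methods of conjugate gradient type [15]. Their argument does not apply directly, because the curvature of $S$ has no uniform upper or lower bound. Equations (19) and (21) replace such bounds.

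*The initial estimate.* Let $q=n+1$. Define $z_{-1}=0$ and $z_{i+1}=1/(1+s\hat Az_i)$, so that $z_0=1$ and $z_i\in V_i$ for $i\ge1$. For $j\ge q$, the functions $z_1,\dots,z_q$ are also iterates of the right-hand side of Eq. (9). This map reverses order, so both $y_j$ and $y_\infty$ lie between $z_{q-1}$ and $z_q$.

The differences $e_i=|z_i-z_{i-1}|$ satisfy $e_0=1$ and $e_{i+1}\le\min(1,s\hat Ae_i)$. Call a vertex heavy if $sk_v>1$, and light otherwise. Then $e_q(v)$ is at most the sum of $s^{\text{length}}$ over the walks from $v$ which stop at the first heavy vertex, or after $q$ steps.

The walks of a given length which end at a heavy vertex $u$ have total weight at most $sk_u$, as one sees by reversing them. For the walks on light vertices we use the fact that any graph has at most $\sum_vk_v^q$ walks of length $q$ [16]. Thus

$$\langle|y_j-y_\infty|\rangle\le(q+1)\langle sk;sk>1\rangle+\langle(sk)^q;sk\le1\rangle\le Cc_0s^\alpha .$$

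The last step uses Eq. (5) and $1<\alpha<q$. The bound also holds for all smaller $s$, so integration of Eq. (14) gives

$$\Gamma_j\le Cc_0s^\alpha\qquad(j\ge n+1).\tag{18}$$

*Growth away from the minimum.* Let $\theta=\ell_j-\ell_\infty$. We claim that, with an absolute constant $c_1>0$,

$$\Gamma_j\ge c_1\big\langle\Lambda^{-1/2}(\theta^2+\theta^4)\big\rangle .\tag{19}$$

Apply Eq. (12) at $\ell=\ell_\infty$, where $R=0$ and $\sum_vx_{uv}=1-y_u$. It shows that the quantities

$$J_u=y_u\phi(\theta_u)+\sum_vx_{uv}\big[y_u\phi(\theta_u)+y_v\phi(\theta_v)+\phi(\theta_u+\theta_v)\big]$$

satisfy $\langle J\rangle\le3\Gamma_j$.

Fix $u$, and put $t=|\theta_u|$ and $\psi=t^2+t^4$. By Eq. (13), $t\le\ln\Lambda_u$. Comparing the behavior at zero and at infinity, we find, with an absolute constant $c$,

$$\phi(\pm t/2)\ge ce^{-t/2}\psi\ge c\Lambda_u^{-1/2}\psi,\qquad \phi(t/2)\,\phi(-t/2)\ge c\psi^2 .\tag{20}$$

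It suffices to show that $J_u\ge c\Lambda_u^{-1/2}\psi$. If $y_u\ge1/2$, the first term of $J_u$ is enough.

If $y_u<1/2$, then $\sum_vx_{uv}>1/2$. The neighbors with $y_uy_v<1/(4\Lambda_u)$ contribute less than $1/4$ to this sum. For each of the other neighbors there are two cases.

- If $|\theta_u+\theta_v|\ge t/2$, the last term in the bracket is at least $c\Lambda_u^{-1/2}\psi$.
- Otherwise $\theta_u$ and $\theta_v$ have opposite signs and moduli at least $t/2$. The first two terms in the bracket then add up to at least $2[y_uy_v\phi(t/2)\phi(-t/2)]^{1/2}\ge c\Lambda_u^{-1/2}\psi$.

These neighbors have total weight at least $1/4$, which proves Eq. (19).

*The gain at one level.* Let $R_i$ be the residual at $\ell_i$. Then $R_i>-1$, $E_iR_i=0$, and $R_i\in V_{i+1}$ by Eq. (8).

Apply Eq. (12) at $\ell_i$ with the increment $\vartheta=-\frac12\ln(1+R_i)\in V_{i+1}$. By convexity of $\phi$, the last two terms of Eq. (12) add up to at most $\frac12\langle(1+R_i)\phi(2\vartheta)\rangle$. Hence

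$$\Gamma_i-\Gamma_{i+1}\ge\tfrac12\langle R_i-\ln(1+R_i)\rangle\ge\tfrac18\langle W(R_i)\rangle,\tag{21}$$

where $W(R)=\min(R^2,|R|)$.

*Doubling the level.* Keep $\theta=\ell_j-\ell_\infty$. For $j\le i<2j$, put $d_i=(E_{i+1}-E_i)\theta$. These are orthogonal components of $\theta$, so $\sum_i\langle d_i^2\rangle\le\langle\theta^2\rangle$. Also $|d_i|\le2\ln\Lambda$, since $\Lambda\in V_1$.

Convexity of $S$ and the properties of $R_i$ give

$$\Gamma_{2j}\le\Gamma_i\le\langle R_i(\ell_i-\ell_\infty)\rangle=\langle R_i\theta\rangle=\langle R_id_i\rangle .\tag{22}$$

Fix $\varepsilon=2^{-2\delta-1}/9$. At the vertices where $2\ln\Lambda\le\varepsilon j$, we have

$$|R_id_i|\le\varepsilon j\,W(R_i)+\frac{d_i^2}{\varepsilon j},$$

as is seen by treating $|R_i|\le1$ and $|R_i|>1$ separately. At the other vertices we use $E_i|R_i|\le2$, which follows from $R_i>-1$ and $E_iR_i=0$. Average Eq. (22) over $i$ and sum Eq. (21). The result is

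$$\Gamma_{2j}\le8\varepsilon\Gamma_j+\frac{\langle\theta^2\rangle}{\varepsilon j^2}+4\big\langle\ln\Lambda;\Lambda>e^{\varepsilon j/2}\big\rangle .\tag{23}$$

For any positive $\zeta$ and $\eta$,

$$\zeta\theta^2\le\eta(\theta^2+\theta^4)+\frac{\zeta^2}{\eta}\,\mathbf 1_{\zeta>\eta}.$$

Take $\zeta=1/(\varepsilon j^2)$ and $\eta=c_1\varepsilon\Lambda^{-1/2}$. By Eq. (19), the middle term of Eq. (23) is at most

$$\varepsilon\Gamma_j+Cj^{-4}\big\langle\Lambda^{1/2};\Lambda>cj^4\big\rangle .$$

Equation (5) gives $\langle\Lambda^{1/2};\Lambda>Z\rangle\le Cc_0s^\alpha Z^{1/2-\alpha}$ for $Z\ge2$. Since $\ln\Lambda\le\Lambda^{1/2}$, this also bounds the last term of Eq. (23) by $Cc_0s^\alpha e^{-cj}$ for large $j$. So there is $j_0\ge n+1$, depending only on $\gamma$, such that

$$\Gamma_{2j}\le2^{-2\delta-1}\Gamma_j+Cc_0s^\alpha j^{-4\alpha-2}\qquad(j\ge j_0).\tag{24}$$

Recall that $4\alpha+2=2\delta$. By Eqs. (18) and (24), $j^{2\delta}\Gamma_j\le Cc_0s^\alpha$ along the sequence $j_0,2j_0,4j_0,\dots$. Monotonicity of $\Gamma_j$ and Eq. (18) give Eq. (17) for the remaining $j$.

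*Upper bounds for the amplitude.* Let $N\to\infty$ in Eq. (17), and let $\gamma$ be noninteger. Two networks with the same $\mathcal P_r$ have the same $B_{r-1}$. For $r\ge n+2$ and small $s$, therefore,

$$|B_\infty(s)-\widetilde B_\infty(s)|\le Cc_0s^\alpha r^{-2\delta},$$

where the tilde refers to the second network. In Eq. (15) the two polynomials must then coincide, and the amplitudes differ by at most $Cr^{-2\delta}$. For $r<n+2$ we use $\Delta_r\le4^\alpha$. This proves the upper bound in Eq. (7).

The same comparison of $B_j$ with $B_\infty$ proves Theorem 2. The sign follows from $B_j\ge B_\infty$, because $\sin\pi\alpha$ has the sign $(-1)^{\lfloor\gamma\rfloor-1}$.

## VI. Spectra of layered graphs

Locally indistinguishable graphs of large girth are a known tool for lower bounds in distributed computing [17]. Here we need such a pair with a prescribed degree distribution and computable spectral tails.

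*Construction.* Fix $m\ge1$ and a degree $k_0\ge1$ with $P(k_0)>0$. Choose $k_1\ge k_0$ so that $\sum_{k>k_1}kP(k)\le P(k_0)$.

For each $k>k_1$ we build a block. Put $h=\lfloor k/2\rfloor$ and divide the vertices of degree $k$ into $2m$ equal layers, numbered $1,\dots,2m$. Add a layer $0$, which is $h/k_0$ times as large and consists of vertices of degree $k_0$. The choice of $k_1$ ensures that there are enough such vertices. All edges of layer $0$ lead to layer $1$.

- In the *whole network*, each vertex of layer $i\ge1$ has $h$ neighbors in layer $i-1$ and $h$ neighbors in layer $i+1$. Here "layer $2m+1$" means layer $2m$ itself. If $k$ is odd, the vertex has one further neighbor in its own layer.
- In the *cut network*, the edges between layers $m$ and $m+1$ are removed. Each vertex of these two layers receives instead $h$ neighbors in its own layer.

The unused vertices, all of degree at most $k_1$, form regular graphs in both networks.

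Each block can be realized by a finite simple graph, and every finite graph has finite covers of arbitrarily large girth. Let the number of blocks and the girth tend to infinity, with proportions tending to the prescribed ones. We obtain two tree-like networks with degree distribution $P$.

*The two networks have the same $\mathcal P_{m+1}$.* Explore a ball of radius $m+1$ from a vertex of a given layer. Along each branch the two rules agree until a rewired edge is crossed. At that point we are in layer $m$ or $m+1$, with at most $m$ steps left. The rest of the branch depends only on the degrees met within $m-1$ further steps. All these degrees equal $k$, so the branches are isomorphic.

*The amplitudes.* By Sec. IV we may work with $\mu_\infty$. In each block the minimizer of $S$ is constant on layers, since the minimizer among such functions has zero residual.

Replace $s$ by $s/h$, and divide the contribution of the block to $NS$ by the size of layer $1$. Layer $0$ contributes the term $(h/k_0)\phi(\ell_0)$, which forces $y_0\to1$ as $k\to\infty$. From now on, subscripts of $y$ and $\ell$ label layers. The extra edges for odd $k$ contribute $O(1/h)$. The minimum thus tends to

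$$F_w(s)=\min_\ell\Big\{\sum_{i=1}^{2m}\phi(\ell_i)+s\sum_{i=0}^{2m-1}y_iy_{i+1}+\frac s2y_{2m}^2+\frac{(1-w)s}2(y_{m+1}-y_m)^2\Big\},\tag{25}$$

with $y_0=1$. Here $w=1$ for the whole network and $w=0$ for the cut one.

Let $\nu_k$ be the spectral measure $\mu_\infty$ of the block, in the variable $x=\lambda^2/h$ and with the same normalization. It is supported in $[0,12]$, and $\int x\,d\nu_k\le6m+1$. By Eq. (14), the measures $x\,d\nu_k$ converge weakly to the measure $\omega_w$ determined by

$$F_w(s)=\frac12\int\frac{\ln(1+sx)}x\,d\omega_w(x).\tag{26}$$

For large $t$,

$$\mu_\infty(\lambda^2>t)=\frac1{2m}\sum_{k>k_1}P(k)\,\nu_k(x>t/h).$$

The functions $\nu_k(x>u)$ are monotone in $u$, vanish for $u\ge12$, and are at most $(6m+1)/u$. They converge to $\int_{x>u}x^{-1}d\omega_w$ at its points of continuity.

Put $k=\kappa t$. By Eq. (2), the weights $t^\alpha P(k)$ tend to the measure $c_0\alpha\kappa^{-\alpha-1}d\kappa$. After multiplication by $t^\alpha$, the terms with $\kappa>Z$ contribute $O(Z^{1-\alpha})$. We may therefore pass to the limit. Both networks have amplitudes, equal to

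$$\mathcal A^{(w)}=\frac{2^{-\alpha}}{4m}\int x^{\alpha-1}d\omega_w(x).\tag{27}$$

*Comparison of moments.* The functional in Eq. (25) is strictly convex in $\ell$ for all $0\le w\le1$. At its minimizer put $D_i=y_{i+1}-y_i$, with $y_{2m+1}=y_{2m}$. Differentiation in $w$ gives

$$F_0(s)-F_1(s)=\frac s2\int_0^1D_m^2\,dw\ \ge0 .\tag{28}$$

Let $g=-s$, $w_m=w$, and $w_i=1$ for $i\ne m$. The minimizer obeys

$$y_i^{-1}=1-g\big[w_{i-1}y_{i-1}+(2-w_{i-1}-w_i)y_i+w_iy_{i+1}\big].$$

For $w=1$ this recursion is known from the enumeration of labeled plane trees [18]. Subtracting consecutive equations, we get, for $1\le i<2m$,

$$D_i=g\,y_iy_{i+1}\big[w_{i-1}D_{i-1}+2(1-w_i)D_i+w_{i+1}D_{i+1}\big].\tag{29}$$

Near $g=0$ the $y_i$ are power series in $g$ with nonnegative coefficients and constant term $1$. All coefficients of $D_0=y_1-1$ of order at least one are positive.

Induction on the order in Eq. (29) shows that each $D_i$ has nonnegative coefficients and is $O(g^{i+1})$. For $i\le m$, the coefficients of $D_i$ dominate those of $gD_{i-1}$. So the coefficients of $D_m$ are positive exactly from order $m+1$ on. Comparing Eqs. (26) and (28), we find, for integers $q\ge1$,

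$$\int x^{q-1}d(\omega_0-\omega_1)\ \begin{cases}=0,&q\le2m+2,\\>0,&q\ge2m+3.\end{cases}\tag{30}$$

Take $m=r-1$. For integer $\alpha\ge2r+1$, Eqs. (27) and (30) give different amplitudes. This completes the proof of Theorem 1(b).

*Penetration of the boundary condition.* We next show that

$$F_0(s)-F_1(s)\ge\frac{cm}{\sqrt s}\qquad(s\ge10^6m^4).\tag{31}$$

In the cut network the layers $i>m$ form a regular graph. There the minimizer has the constant value $\bar y$ given by $\bar y+2\bar x=1$ and $\bar x=s\bar y^2$. In the stated range of $s$,

$$\frac1{2\sqrt s}\le\bar y\le\frac1{\sqrt s}\le\frac{10^{-3}}{m^2},\qquad 0.49\le\bar x\le\frac12 .$$

Now let $y_i$ be the minimizer for $w=1$, and put $x_i=sy_iy_{i+1}$. It satisfies

$$x_{i-1}+x_i+y_i=1\qquad(1\le i\le2m).\tag{32}$$

The value $F_0$ is at least that of the $w=1$ functional at the $w=0$ minimizer. Expand the latter about the $w=1$ minimizer as in Eq. (12). All terms are nonnegative, and we keep only those with $i>m$. With $\chi(u)=u\ln u-u+1$, this gives

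$$F_0-F_1\ge\frac12\sum_{i=m+1}^{2m}\big[\bar y\,\chi(y_i/\bar y)+\bar x\,\chi(x_i/\bar x)\big].\tag{33}$$

We claim that no index $1\le i\le2m$ satisfies both

$$|\ln(y_i/\bar y)|\le\frac12\qquad\text{and}\qquad|x_i-\bar x|\le\frac1{50m}.$$

Suppose that one does, and proceed toward layer $0$. Assume that $|\ln(y_l/\bar y)|\le1$ for $p\le l\le i$, where $p\ge1$. Equation (32) gives $|x_{l-1}-\bar x|\le|x_l-\bar x|+2\bar y$ for these $l$. Hence, for $p-1\le l\le i$,

$$|x_l-\bar x|\le\frac1{50m}+4m\bar y\le\frac{0.024}m,\qquad|\ln(x_l/\bar x)|\le\frac1{10m}.$$

Since $y_ly_{l+1}/\bar y^2=x_l/\bar x$, we get $|\ln(y_{p-1}/\bar y)|\le\frac12+\frac15<1$. By induction this bound reaches $y_0=1$, which contradicts $\bar y\le10^{-3}$.

Every term of Eq. (33) is therefore at least $c\min(\bar y,m^{-2})\ge c/\sqrt s$. This proves Eq. (31).

*Lower bound for the amplitude.* Let $\alpha$ be noninteger, and take $m=\max(r-1,n+1)$. The two networks then have the same $\mathcal P_r$. Integration by parts and the integral used for Eq. (15) give

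$$\int_0^\infty\Big[\ln(1+sx)+\sum_{q=1}^n\frac{(-sx)^q}q\Big]\frac{ds}{s^{\alpha+1}}=\frac{\pi x^\alpha}{\alpha\sin\pi\alpha}.$$

The integrand has a fixed sign. Divide by $x$ and integrate against $\omega_0-\omega_1$. The polynomial terms cancel by Eq. (30), and Eqs. (26) and (27) yield

$$\mathcal A^{(0)}-\mathcal A^{(1)}=\frac{\alpha\sin\pi\alpha}{2^{\alpha+1}\pi m}\int_0^\infty\big[F_0(s)-F_1(s)\big]\frac{ds}{s^{\alpha+1}} .\tag{34}$$

By Eq. (28) there is no cancellation in this integral. So Eq. (31) gives

$$|\mathcal A^{(0)}-\mathcal A^{(1)}|\ge c\int_{10^6m^4}^\infty s^{-\alpha-3/2}\,ds\ge c\,m^{-4\alpha-2}\ge c\,r^{-2\delta}.$$

This completes the proof of Theorem 1(a).

## VII. Conclusions

We have determined how far the tail law of Ref. [3] can be improved by including degree correlations of finite range. The result applies to tree-like networks with $\gamma>2$ which possess an amplitude. For integer $\gamma$, a radius $r\ge2$ is sufficient exactly when $\gamma\le2r+1$. For every other $\gamma$, a worst-case uncertainty of order $r^{-2\delta}$ remains. The EM hierarchy, in its large-degree form, achieves this order whenever its own amplitude exists.

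The estimates suggest a simple interpretation of the exponent. Among densely interconnected hubs of degree $k$, a perturbation at imaginary $\lambda$ spreads diffusively, over about $(\sqrt k/|\lambda|)^{1/2}$ layers. Radius $r$ therefore resolves eigenvalues down to $\sqrt k/r^2$. The unresolved states form a fraction of order $r^{-2}$, and each enters the amplitude with a weight of order $r^{-4\alpha}$. In this picture, the unpredictable part of the tail at $\lambda$ comes from the band centers of hubs with $k\sim r^4\lambda^2$.

Our results concern the integrated tail, and the constants in Eq. (7) have not been optimized. We do not know whether $r^{2\delta}\Delta_r$ has a limit, or what replaces Eq. (7) in networks with many short loops.
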